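# Bounds on the Size of ATSP Neighborhoods with a Polynomial Time Improvement Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Work on the size of neighborhoods for the Asymmetric Traveling Salesman Problem (ATSP) usually requires the best neighbor to be computable in polynomial time. Local search needs less: it is enough to find some better neighbor or to report that there is none. We ask how large a neighborhood can be under this weaker requirement. For every $\epsilon>0$ we construct such a neighborhood with at least $e^{-\epsilon n}(n-1)!$ tours for all large $n$. We also prove that, unless NP $\subseteq$ P/poly, no such neighborhood has at least $2^{-n^{1/3-\epsilon}}(n-1)!$ tours for all large $n$. The latter result extends the upper bound of Gutin and Yeo (Discrete Appl. Math. 129 (2003) 533–538) to the weaker requirement, and to much smaller neighborhoods.

*Keywords:* ATSP, local search, exponential neighborhoods, first improvement, upper and lower bounds.

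## 1 Introduction, Terminology and Notation

An instance of the *Asymmetric Traveling Salesman Problem* (ATSP) assigns a cost $c(u,v)$ to every arc of the complete digraph on $n$ vertices. A *tour* is a hamiltonian cycle, and the task is to find the cheapest of the $(n-1)!$ tours.

A neighborhood is *polynomially searchable* if its best tour can be found in polynomial time. Sarvanov and Doroshko [16] and Gutin [7] found such neighborhoods with $(n/2)!$ tours. The largest published ones known to us still have $n^{(1/2+o(1))n}$ tours, see [8] and the surveys [1, 4]. In the other direction, Gutin and Yeo [9] proved that a polynomially searchable neighborhood cannot have $\beta(n-k)!$ tours, for fixed $k\ge1$ and $\beta>0$, unless NP $\subseteq$ P/poly. (This inclusion would collapse the polynomial hierarchy [11].)

A local search algorithm does not need the best neighbor, however. It can move to any better one, and this is all that the definition of the class PLS asks for [10]. How large can a neighborhood be if only such an improvement step has to run in polynomial time? Equivalently, how large a set of tours, chosen without looking at the costs, can one efficient step rule out as improvements on the current tour?

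We use the neighborhoods of Deineko and Woeginger [4], as does [9]. They do not depend on the costs, and the neighborhoods of any two tours differ only by a relabeling of the vertices. We therefore let the vertex set be $V=\{0,1,\dots,n-1\}$, with addition modulo $n$, and let the current tour be $T=0\,1\dots(n-1)\,0$. A *neighborhood* is then a set $N_n$ of tours for each $n$.

We call $N_n$ *improvable in time $t(n)$* if some algorithm, within this time, either returns a tour of $N_n$ cheaper than $T$ or correctly reports that $N_n$ has no such tour. If the cheaper tour is allowed to lie outside $N_n$, we say that $N_n$ is *weakly improvable*; this is the permissive local search of [13]. Every searchable neighborhood is improvable, and every improvable one is weakly improvable.

Little seems to be known about the size of improvable neighborhoods. Papadimitriou and Steiglitz [15] showed that the set of all tours is not polynomially improvable unless P = NP. Orlin and Sharma [14] observed that a neighborhood can often be enlarged without changing its local optima. For the symmetric TSP they enlarged 2-opt in this way to at least $(n/2-2)!$ tours, and proved that the best of these is NP-hard to find. Combining disjoint exchanges of at most $k$ arcs, for fixed $k$, gives at most $n^{(1-1/k+o(1))n}$ tours of the ATSP. The proof in [9] does not apply to improvable neighborhoods. It collects the best tour from each of several neighborhoods, whereas an improvement step may return a tour only slightly better than a poor starting tour.

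In Section 2 we prove that, unless NP $\subseteq$ P/poly, no neighborhood with at least $2^{-n^{1/3-\epsilon}}(n-1)!$ tours for all large $n$ is weakly improvable in polynomial time. This holds for every $\epsilon>0$, even when all costs are 0 or 1.

In Section 3 we show that the factor $2^{-n^{1/3-\epsilon}}$ cannot be replaced by any exponentially decreasing one. For every $\epsilon>0$ there is a polynomially improvable neighborhood with at least $e^{-\epsilon n}(n-1)!$ tours for all large $n$. Already in time $O(n^3)$, the time used in [7, 16] to search $(n/2)!$ tours, one can improve within a neighborhood of $n!/(O(\log n))^n$ tours. Thus, if NP $\not\subseteq$ P/poly, the threshold for the fraction of tours lies between $2^{-n^{1/3-o(1)}}$ and $2^{-o(n)}$. We do not determine it more precisely.

We identify a tour with its successor permutation, so that $T$ becomes $\tau:v\mapsto v+1$. For a permutation $\pi$ of $V$, the product $\tau\pi$ has the arcs $(v,\pi(v)+1)$. We call $\pi$ a *move* if $\tau\pi$ is a tour. Tours and moves are in one-to-one correspondence.

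## 2 Upper Bounds for Polynomially Improvable Neighborhoods

We reduce from satisfiability. The tour $T$ will be optimal if the formula is unsatisfiable. Otherwise it will be beaten by a tour of the given neighborhood, about which we know nothing except its size. The first lemma extracts the structure that we need from the size alone.

An *$S$-sequence from $U\subseteq V$* is a sequence $a_1,\dots,a_S$ of distinct vertices of $U$. It is a *path of $\pi$* if $\pi(a_i)=a_{i+1}$ for all $i<S$. Given a set $\Pi$ of permutations, a sequence is *good* if it is a path of some $\pi\in\Pi$.

**Lemma 2.1** *Let $S\ge2$ and $g=\lfloor n/(10S)\rfloor\ge1$. Let $\Pi$ be a set of more than $e^{-g/9}n!$ permutations of $V$. Then there is a set $U\subseteq V$ with $|U|\ge0.9n$ such that at least $7/8$ of the $S$-sequences from $U$ are good.*

**Proof:** We use a standard way of generating a random permutation. Take a uniformly random ordering $b_1,\dots,b_n$ of $V$. Independently for each $i$, cut it after $b_i$ with probability $1/(n-i+1)$. Let the pieces be the cycles of $\pi$. At each step the image of $b_i$ is uniform among the $n-i+1$ vertices that are not yet images, so $\pi$ is uniformly distributed.

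Suppose that the lemma fails, and expose the first $gS$ entries and cuts in groups of $S$. Given the earlier groups, the next group is a uniformly random $S$-sequence from a set of at least $0.9n$ vertices. So it is not good with probability at least $1/8$. Independently, it contains no cut with probability at least $1-S/(0.9n)\ge8/9$. If both events occur, then $\pi\notin\Pi$. Hence $\Pr(\pi\in\Pi)\le(8/9)^g\le e^{-g/9}$, a contradiction. $\square$

We next encode satisfiability as a problem on paths with forbidden pairs [6], using the variable gadget of the textbook reduction to hamiltonian paths [17]. For $k\ge2$ we define a directed multigraph $G_k$, whose vertices and arcs we call *nodes* and *links*. The nodes are $z_0,\dots,z_{2k}$ and $y_{i,j}$ for $1\le i\le k$, $0\le j\le k$. The links are as follows.

- For each $i$, there are links from $z_{i-1}$ to both $y_{i,0}$ and $y_{i,k}$, and from both of these to $z_i$.
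- For $1\le i,j\le k$, there is an *up link* from $y_{i,j-1}$ to $y_{i,j}$ and a *down link* in the opposite direction.
- For $1\le j\le k$, there are $2k$ parallel links from $z_{k+j-1}$ to $z_{k+j}$, the *links of clause $j$*. They are labeled by the literals $X_1,\bar X_1,\dots,X_k,\bar X_k$.

The links are partitioned into *conflicting pairs*. For $y\in\{y_{i,0},y_{i,k}\}$, the link $z_{i-1}y$ conflicts with $yz_i$. The up link $(i,j)$ conflicts with the link $\bar X_i$ of clause $j$, and the down link $(i,j)$ with the link $X_i$ of clause $j$. We write $\bar f$ for the link that conflicts with $f$. There are $p=2k^2+2k$ conflicting pairs and $q=k^2+3k+1\le p$ nodes.

A *route* is a hamiltonian path of $G_k$ from $z_0$ to $z_{2k}$ that contains no conflicting pair. There are at most $(4k)^k$ routes. Let $F$ be a CNF formula with $k$ variables and $k$ clauses. A link of clause $j$ is *enabled* if its literal occurs in the $j$th clause of $F$. All links that do not belong to a clause are also enabled.

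**Lemma 2.2** *If $F$ is satisfiable, then some route consists of enabled links. If some walk from $z_0$ to $z_{2k}$ consists of enabled links and contains no conflicting pair, then $F$ is satisfiable.*

**Proof:** Given a satisfying assignment, go from $z_{i-1}$ to $z_i$ along all the up links if $X_i$ is true, and along all the down links otherwise. In each clause take the link of a true literal of that clause. This is a route of enabled links.

Conversely, the walk contains a path from $z_0$ to $z_{2k}$. Between $z_{i-1}$ and $z_i$ this path cannot enter and leave at the same node $y$, so it uses all the up links or all the down links. Make $X_i$ true in the first case and false in the second. The link used in each clause then carries a true literal, since there is no conflict. $\square$

An *embedding* of $G_k$ consists of

- a partition of $V$ into sets $H_u$, one for each node $u$;
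- two *terminals* $t_f\in H_u$ and $h_f\in H_{u'}$ for each link $f$ from $u$ to $u'$, where all $4p$ terminals are distinct and $t_{\bar f}=h_f+1$;
- a vertex $x\in H_{z_{2k}}$ that is not a terminal.

A permutation $\pi$ *follows* a route $R$ if $\pi(t_f)=h_f$ for every link $f$ of $R$, $\pi(x)\in H_{z_0}$, and $\pi$ maps every other vertex into its own set $H_u$.

The next lemma is the main step. Its proof hides a route inside an almost uniformly random $S$-sequence. Each link of the route needs two consecutive entries that both have a neighbor on $T$ elsewhere in the sequence. A random $S$-sequence has about $S^3/n^2$ such places, which is the source of the exponent $1/3$.

**Lemma 2.3** *Let $s=\lceil100p^2(4n)^{2/3}\rceil$ and $S=2qs$, and suppose that $n$, $S$ and $\Pi$ satisfy the hypotheses of Lemma 2.1. Then there is a random embedding of $G_k$ such that, for every route $R$, with probability at least $1/2$ some $\pi\in\Pi$ follows $R$.*

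**Proof:** Note that $n\ge10S\ge2000p^2$. Take $U$ from Lemma 2.1 and put $m=|U|$. A *couple* is an ordered pair $(v,v+1)$ of vertices of $U$ with $v$ even and $v<n-1$. The couples are disjoint, and their number $M$ is at least $\lfloor n/2\rfloor-n/10\ge n/3$.

*The embedding.* Choose $2p$ distinct couples uniformly at random, one for each link $f$, and let the couple of $f$ be $(h_f,t_{\bar f})$. For each node $u$, choose $d_u$ independently and uniformly from $\{s,\dots,2s-1\}$. Form disjoint sets $W_u$ with $|W_u|=d_u$ by adding uniformly random non-terminals of $U$ to the terminals that belong to $u$. Let $x$ be a uniformly random non-terminal of $W_{z_{2k}}$. Put $H_u=W_u$ for $u\ne z_0$, and let $H_{z_0}$ consist of all other vertices. None of this depends on a route.

*A random sequence.* Fix a route $R$ with nodes $u_1,\dots,u_q$. List the sets $W_{u_1},\dots,W_{u_q}$ one after another, each in uniformly random order subject to two conditions. First, if $f$ is the link of $R$ from $u_i$ to $u_{i+1}$, then $t_f$ is last in $W_{u_i}$ and $h_f$ is first in $W_{u_{i+1}}$. Second, $x$ is last in $W_{u_q}$. The list has fewer than $S$ entries. Extend it by uniformly random unused vertices of $U$ to an $S$-sequence $a$.

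Suppose that $a$ is a path of $\pi$. Then $\pi$ acts on the sets $W_u$ as $R$ requires. Moreover, every vertex outside $H_{z_0}$ has its preimage in one of these sets, so the remaining vertices are mapped into $H_{z_0}$. Thus $\pi$ follows $R$, and it suffices to show that $a$ is good with probability at least $1/2$.

*The distribution of $a$.* Let $\Phi$ be the set of the $2p$ ordered pairs of positions at which the couples $(h_f,t_{\bar f})$ appear in $a$. Let $E_\Phi$ be the set of $S$-sequences from $U$ that have a couple at every pair of positions in $\Phi$. The positions of the terminals are independent of their values, and all non-terminals of $U$ are treated alike. So, given $\Phi$, the sequence $a$ is uniform on $E_\Phi$.

Write $\Pr_0$ and $\mathbb E_0$ for probability and expectation over a uniformly random $S$-sequence from $U$. The probability that $r$ prescribed disjoint ordered pairs of positions all hold couples is
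$$\theta_r=\prod_{i=0}^{r-1}\rho_i,\qquad\text{where}\quad\rho_i=\frac{M-i}{(m-2i)(m-2i-1)}.$$
Hence $a$ has density $L=\mathbb E_\Phi[\mathbf 1_{E_\Phi}]/\theta_{2p}$ with respect to $\Pr_0$. If $\Phi'$ is an independent copy of $\Phi$, then
$$\mathbb E_0L^2=\mathbb E_{\Phi,\Phi'}\big[\Pr\nolimits_0(E_\Phi\cap E_{\Phi'})\big]/\theta_{2p}^2.$$

If two different pairs of $\Phi\cup\Phi'$ share a position, then $E_\Phi\cap E_{\Phi'}$ is empty, since couples are disjoint and have their even member first. Otherwise its probability is $\theta_{4p-j}$, where $j=|\Phi\cap\Phi'|$. For $i<4p$ we have $\rho_i\ge1/(4n)$, so $\theta_{4p-j}\le(4n)^j\theta_{4p}$. Also
$$\frac{\theta_{4p}}{\theta_{2p}^2}=\prod_{i=0}^{2p-1}\frac{\rho_{i+2p}}{\rho_i}\le\Big(1-\frac{8p}{m}\Big)^{-4p}\le\Big(1-\frac{32p^2}{m}\Big)^{-1}\le1.1.$$
Therefore
$$\mathbb E_0L^2\le1.1\;\mathbb E_{\Phi,\Phi'}\big[(4n)^{|\Phi\cap\Phi'|}\big].\tag{1}$$

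*The overlap.* Fix $\Phi$, and let $Y$ be the set of its $4p$ positions. Generate $\Phi'$ by successive choices. First choose $d_{u_1},\dots,d_{u_q}$. Each of these choices except the last fixes the positions of both terminals of one link of $R$. Then choose the positions of the other terminals one at a time.

Call a choice a *hit* if it places a terminal in $Y$. A choice of $d_{u_i}$ has $s$ equally likely outcomes, of which at most $8p$ are hits. A choice for a single terminal has at least $s-4p-1\ge s/2$ equally likely outcomes, of which at most $4p$ are hits. So each choice is a hit with conditional probability at most $8p/s$. At most $4p$ choices place terminals.

A conflicting pair $\{f,\bar f\}$ contributes two pairs of positions to $\Phi'$, each joining a terminal of $f$ to a terminal of $\bar f$. If one of them lies in $\Phi$, then the choices for $f$ and $\bar f$ include at least two hits. If both lie in $\Phi$, there are at least three hits, because at most one of $f,\bar f$ is on $R$. Hence $|\Phi\cap\Phi'|\le2Z/3$, where $Z$ is the total number of hits, and
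$$\mathbb E_{\Phi'}\big[(4n)^{|\Phi\cap\Phi'|}\big]\le\Big(1+\frac{8p}{s}(4n)^{2/3}\Big)^{4p}\le e^{0.32}.$$
By (1), $\mathbb E_0L^2<2$. By the Cauchy–Schwarz inequality and the choice of $U$, the probability that $a$ is not good is at most $\sqrt{2\cdot\frac18}=\frac12$. $\square$

As in [9], the advice in the following proof is a short list that depends only on the size of the input.

**Theorem 2.4** *Let $\epsilon>0$, and let $|N_n|\ge2^{-n^{1/3-\epsilon}}(n-1)!$ for all sufficiently large $n$. Unless NP $\subseteq$ P/poly, $N_n$ is not weakly improvable in polynomial time, even on instances with all costs in $\{0,1\}$.*

**Proof:** We may assume that $\epsilon<1/3$. Suppose that $N_n$ is weakly improvable in polynomial time on such instances. We decide satisfiability of CNF formulas $F$ with $k$ variables and $k$ clauses, for large $k$. Any formula can be padded to this form.

Put $n=k^{\lceil7/\epsilon\rceil}$ and $\Pi=\{\pi:\tau\pi\in N_n\}$. With $S$ as in Lemma 2.3, we have $S=O(k^6n^{2/3})$. So $g=\lfloor n/(10S)\rfloor=\Omega(kn^{1/3-\epsilon})$, and $|\Pi|>e^{-g/9}n!$ for large $k$.

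Take $k^2$ independent random embeddings from Lemma 2.3. There are fewer than $2^{k^2}$ routes. Hence, with positive probability, every route is followed by a member of $\Pi$ in at least one of these embeddings. Fix such a list of embeddings as the advice.

Given $F$ and an embedding from the list, let the arc $(v,v'+1)$ have cost 0 in the following cases, and cost 1 otherwise:

1. $v\ne x$, and $v,v'$ lie in the same set $H_u$;
2. $(v,v')=(t_f,h_f)$ for an enabled link $f$;
3. $v=x$ and $v'\in H_{z_0}$.

The only arc of $T$ with cost 1 is $(x,x+1)$, so $c(T)=1$.

Suppose that $F$ is satisfiable. By Lemma 2.2 there is a route of enabled links. In one of the embeddings it is followed by some $\pi\in\Pi$, and then $\tau\pi$ is a tour of $N_n$ with cost 0. On this instance the algorithm must return a tour cheaper than $T$.

Conversely, suppose that one of the instances has a tour $\tau\pi$ of cost 0. Then $\pi(x)\in H_{z_0}$. Follow the cycle of $\pi$ from $\pi(x)$ to $x$. Each step either stays in a set $H_u$ or goes from $t_f$ to $h_f$ for an enabled link $f$. We obtain a walk of enabled links from $z_0$ to $z_{2k}$. If it contained both $f$ and $\bar f$, the tour would contain the two arcs
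$$(t_f,h_f+1)=(t_f,t_{\bar f})\quad\text{and}\quad(t_{\bar f},h_{\bar f}+1)=(t_{\bar f},t_f),$$
which is impossible. By Lemma 2.2, $F$ is satisfiable.

Thus $F$ is satisfiable if and only if the algorithm returns a tour on one of the $k^2$ instances, and NP $\subseteq$ P/poly. $\square$

Adding 1 to every cost shows that the theorem also holds for costs in $\{1,2\}$, which satisfy the triangle inequality.

## 3 Lower Bounds and Improvement Time

In this section additions, subtractions and comparisons of costs take unit time. Our algorithms use no other operations on costs.

A *cycle* is a permutation with exactly one nontrivial cycle. Put $w(u,v)=c(u,v+1)-c(u,u+1)$, where $c(u,u)=0$, and let $w(\gamma)$ be the sum of $w(u,\gamma(u))$ over the vertices moved by $\gamma$. If a move $\pi$ is a product of disjoint cycles $\gamma_1,\gamma_2,\dots$, then
$$c(\tau\pi)-c(T)=\sum_iw(\gamma_i).$$

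Let $\Gamma$ be a set of cycles, each of which is a move. Define $N(\Gamma)$ as the set of all tours $\tau\pi$ such that every nontrivial cycle of $\pi$ belongs to $\Gamma$. If some tour of $N(\Gamma)$ is cheaper than $T$, then $w(\gamma)<0$ for some $\gamma\in\Gamma$, and $\tau\gamma$ is itself a cheaper tour of $N(\Gamma)$. So, to improve within $N(\Gamma)$, it suffices to find a minimum weight cycle of $\Gamma$. This is the principle behind the extended neighborhoods of [14].

It remains to choose $\Gamma$. To lose only a factor $e^{-\epsilon n}$ we need cycles of length about $\epsilon^{-1}\log n$, and we need nearly all their shapes. We cannot simply use all exchanges of that length, since searching these is W[1]-hard with the length as parameter [12].

For a set $A$ of integers, let $\tau_A$ map each element of $A$ to the next one in cyclic order. Let $\gamma$ be a cycle that moves exactly the vertices of $A$. Every cycle of $\tau\gamma$ meets $A$, and after $v\in A$ it next meets $A$ in $\tau_A\gamma(v)$. Hence
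$$\gamma\text{ is a move if and only if }\tau_A\gamma\text{ is a cyclic permutation of }A.\tag{2}$$
In particular, only the relative order of the vertices of $\gamma$ matters.

If $|A|\ge3$ is odd, the *increasing cycle* $\tau_A$ is a move by (2). Let $\Gamma_1$ be the set of increasing cycles of odd length at least 3. We also use a formula of Boccara [2], see [18, Corollary 3.4]: for even $\ell$, exactly $2\,\ell!/(\ell+2)$ cyclic permutations of an $(\ell+1)$-set have a cyclic product with a given cyclic permutation. So this many cycles on any $\ell+1$ given vertices are moves.

Suppose now that $V$ is partitioned into consecutive intervals $I_0,I_1,\dots,I_B$, called *blocks*. Let $\Gamma_2$ be the set of cycles that are moves and have at most one vertex in each block. We search $\Gamma_2$ by the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [3]; see also [5].

**Lemma 3.1** *A minimum weight cycle can be found in time $O(n^3)$ in $\Gamma_1$, and in time $2^{O(B)}n^3$ in $\Gamma_2$.*

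**Proof:** For $\Gamma_1$, fix the least vertex $v_0$. In time $O(n^2)$, compute for every $v>v_0$ the lightest increasing paths from $v_0$ to $v$ with an even and with an odd number of steps. Close the even ones into cycles.

For $\Gamma_2$, let $b(v)$ be the index of the block containing $v$. Fix the set $A$ of indices of the blocks that the cycle meets, and its vertex $v_0$ in the first of them. Give a step $u\to v$ the vector
$$\mathbf u_{b(u)}+\mathbf u_{\tau_A(b(v))}\in\mathbb F_2^A,$$
where the $\mathbf u_b$ are the unit vectors. For a cycle through all the blocks of $A$, these are the incidence vectors of the arcs of the permutation in (2). That permutation is cyclic exactly when its arcs, with one removed, form a forest. So the cycle is a move if and only if the vectors of its steps, other than the step back to $v_0$, are linearly independent.

For a path $P$ starting at $v_0$, let $\phi(P)$ be the exterior product of the vectors of its steps. It lies in a space of dimension $2^{|A|}$, and it is nonzero if and only if those vectors are independent. For $A'\subseteq A$, let $\mathcal P(A',v)$ be the set of paths from $v_0$ to $v$ that have one vertex in each block of $A'$ and no other vertices.

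We compute sets $\mathcal B(A',v)\subseteq\mathcal P(A',v)$ of size at most $2^{|A|}$ with the following property: for every $P\in\mathcal P(A',v)$, the vector $\phi(P)$ is in the span of the vectors $\phi(P')$ with $P'\in\mathcal B(A',v)$ and $w(P')\le w(P)$. Start with the trivial path at $v_0$. Given the sets $\mathcal B(A'\setminus\{b(v)\},u)$ for all $u$, append $v$ to each of their paths. The resulting candidates have the property, since the exterior product is bilinear. It is preserved when we keep only a minimum weight basis of their vectors. There are at most $2^{|A|}n$ candidates, and such a basis can be updated in time $2^{O(B)}$ per candidate.

If $P\in\mathcal P(A,v)$ closes to a move, then $\phi(P)\ne0$. So some $P'\in\mathcal B(A,v)$ has $\phi(P')\ne0$ and $w(P')\le w(P)$, and $P'$ closes to a move by the same step $v\to v_0$. Running over all $A$, $A'$, $v_0$ and $v$ gives the time bound. $\square$

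We now specify the blocks. Let $\ell\ge2$ be even and let $\ell\le B\le n^{1/3}$. Let $r$ be the largest multiple of $B$ with $r(\ell+2)+B\le n$, and put $m=r\ell/B$. Then
$$r\le n/\ell\qquad\text{and}\qquad n-r\ell<2r+B(\ell+3).\tag{3}$$
Let $I_0=\{0,\dots,2r-1\}$. Split the remaining vertices into intervals $I_1,\dots,I_B$, each with at least $m+1$ vertices.

A *shape* is a sequence $(b_1,\dots,b_\ell)$ of distinct elements of $\{1,\dots,B\}$ such that the cycles $(v_0\,v_1\dots v_\ell)$ with $v_0\in I_0$ and $v_j\in I_{b_j}$ are moves. A *plan* is a sequence of $r$ shapes in which each of $1,\dots,B$ occurs exactly $m$ times in total.

A product of disjoint moves need not be a move. The next lemma shows that this costs us little.

**Lemma 3.2** *Let $\Gamma\supseteq\Gamma_1$ be a set of cycles that are moves, and suppose that it contains all cycles of the shapes used in $J$ different plans. Then $|N(\Gamma)|\ge J\,(m!)^B$.*

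**Proof:** Fix one of the plans. We build disjoint cycles $\gamma_1,\dots,\gamma_r$, where $\gamma_i$ starts at the vertex $2i-2$ and has the $i$th shape. Their vertices are chosen one at a time. When $v$ is chosen to follow $u$, we add the arc $(u,v+1)$ to a digraph $Q$ on $V$, initially without arcs. We keep $Q$ a union of disjoint paths.

The vertex $u$ is the end of a path of $Q$, possibly trivial. The new arc closes a cycle only if $v+1$ is the first vertex of this path, so at most one choice of $v$ is excluded. If $j$ vertices of the required block have already been used, at least $m-j$ choices remain. The step that completes $\gamma_i$ adds an arc entering $2i-1$. This closes no cycle, because the odd vertices of $I_0$ never receive an outgoing arc. Altogether there are at least $(m!)^B$ outcomes.

Let $\pi=\gamma_1\cdots\gamma_r$. The digraph $Q$ consists of those arcs of $\tau\pi$ whose tails are moved by $\pi$. Since $Q$ is acyclic, every cycle of $\tau\pi$ contains a fixed point of $\pi$. Each $\gamma_i$ has odd length, so $\tau\pi$ has the same sign as $\tau$ and therefore has an odd number of cycles.

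If this number is 1, then $\tau\pi\in N(\Gamma)$. Otherwise choose one fixed point of $\pi$ on each cycle of $\tau\pi$, and let $\delta\in\Gamma_1$ be the increasing cycle on these points. Multiplication by $\delta$ merges all the cycles into one. As $\delta$ is disjoint from the $\gamma_i$, we get $\tau\pi\delta\in N(\Gamma)$.

In both cases $\gamma_i$ can be recovered from the resulting move as its cycle through $2i-2$. So different plans and outcomes give different tours. $\square$

The increasing cycles alone already give a very large neighborhood.

**Theorem 3.3** *There is a neighborhood with $n!/(O(\log n))^n$ tours that is improvable in time $O(n^3)$.*

**Proof:** By Lemma 3.1, $N(\Gamma_1)$ is improvable in this time. Let $B=\ell=2\lceil\frac12\ln n\rceil$, so that $m=r$. Apply Lemma 3.2 to the plan in which every shape is $(1,2,\dots,\ell)$. It gives $|N(\Gamma_1)|\ge(r!)^\ell\ge(r/e)^{r\ell}$. By (3), $r\ell=n-O(n/\ln n)$. Hence $\ln|N(\Gamma_1)|\ge n\ln n-n\ln\ln n-O(n)$. $\square$

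**Theorem 3.4** *Let $K\ge2$ be an integer, let $\ell\ge2$ be even, and let $B=K\ell\le n^{1/3}$. There is a neighborhood $N_n$ that is improvable in time $2^{O(B)}n^3$ and satisfies*
$$|N_n|\ge n!\,\exp\Big(-\frac{n}{K-1}-\frac{3n\ln n}{\ell}-O(B^2\ln n)\Big),$$
*where the implied constants are absolute.*

**Proof:** Let $N_n=N(\Gamma_1\cup\Gamma_2)$. The time bound follows from Lemma 3.1.

To count plans, classify the sequences of $r/B$ subsets of $\{1,\dots,B\}$ of size $\ell$ according to how often each element occurs. There are at most $(r+1)^B$ classes, so some class $\mathcal A$ has at least $\binom B\ell^{r/B}(r+1)^{-B}$ members. For each $i=0,\dots,B-1$, take any member of $\mathcal A$ and add $i$ modulo $B$ to all its elements. Concatenating these gives a sequence of $r$ subsets in which every element occurs exactly $r\ell/B=m$ times. There are $|\mathcal A|^B$ such sequences.

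Each subset can be ordered into a shape in $2\,\ell!/(\ell+2)\ge\ell!/\ell$ ways, and $\binom B\ell\ell!\ge(B-\ell)^\ell$. Writing $n'=r\ell=mB$, we find that the number of plans is at least
$$B^{n'}(1-1/K)^{n'}\,\ell^{-r}(r+1)^{-B^2}.$$
Since $(m!)^B\ge(m/e)^{n'}$, Lemma 3.2 gives
$$|N_n|\ge(n'/e)^{n'}(1-1/K)^{n}\,\ell^{-r}(r+1)^{-B^2}.$$
By Stirling's formula and (3),
$$(n'/e)^{n'}\ge\frac{n'!}{en}\ge n!\,n^{-2r-O(B^2)}.$$
Finally, $\ln(1-1/K)\ge-1/(K-1)$ and $2r\ln n+r\ln\ell\le3n\ln n/\ell$. $\square$

Taking $K=\lceil3/\epsilon\rceil+1$ and $\ell=2\lceil5\epsilon^{-1}\ln n\rceil$, we obtain the main result of this section.

**Corollary 3.5** *For every $\epsilon\in(0,1]$ there is a neighborhood that is improvable in time $n^{O(1/\epsilon^2)}$ and has at least $e^{-\epsilon n}(n-1)!$ tours for all sufficiently large $n$.*

Taking instead $K=2$, with $\ell$ a small multiple of $\ln n$, gives the following.

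**Corollary 3.6** *For every $\delta>0$ there are a constant $C$ and a neighborhood that is improvable in time $O(n^{3+\delta})$ and has at least $n!/C^n$ tours for all sufficiently large $n$.*

The running time in Corollary 3.6 is within a factor $n^{1+\delta}$ of the best possible for deterministic algorithms. This follows by adapting the argument of [9, Theorem 3.1], under the same assumption that examining an arc takes at least one unit of time.

**Proposition 3.7** *If $N_n$ is weakly improvable in time $t(n)$ by a deterministic algorithm, then $|N_n|\le(1+t(n)/n)^n$. In particular, a neighborhood with $n!/C^n$ tours, for a constant $C$, requires time $\Omega(n^2)$.*

**Proof:** Run the algorithm with all costs equal to 1. It must report that there is no improvement. Let $d_v$ be the number of examined arcs that leave $v$. Suppose that a tour of $N_n$ contains an unexamined arc outside $T$. Lowering the cost of this arc to 0 makes that tour cheaper than $T$ without changing the run, a contradiction. Hence $v$ has at most $1+d_v$ different successors in the tours of $N_n$. By the arithmetic-geometric mean inequality, $|N_n|\le\prod_v(1+d_v)\le(1+t(n)/n)^n$. $\square$

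It remains open whether some polynomially improvable neighborhood contains a $2^{-n^{\alpha}}$ fraction of all tours for a constant $\alpha$ with $1/3\le\alpha<1$.
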